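# The Quantile Euler Equation under Time Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the quantile Euler equation survives a change in the sampling interval when the quantile level $\tau$ is re-estimated. In discrete time, if the equation fits at infinitely many horizons, then the data also satisfy an Epstein–Zin Euler equation. For nondegenerate diffusions on a compact state space of any dimension, a residual with nonzero mean fits at an unbounded set of horizons if and only if it is a Brownian motion with constant drift and volatility. With one state variable the classification is complete, and the remaining cases force $\tau=1/2$. Examples show that the main hypotheses cannot be dropped.

## 1 Introduction

In the recursive model of de Castro and Galvao (2019) and de Castro, Galvao and Nunes (2025), an agent ranks uncertain continuation values by their $\tau$-quantile. Early econometric work on this model held $\tau$ fixed (de Castro, Galvao, Kaplan and Liu, 2019). More recently, de Castro, Galvao and Ota (2026) and Liu, de Castro and Galvao (2026) estimate $\tau$ as a structural measure of risk attitude. The latter obtain $\hat\tau=0.402$ from households observed every two years.

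Households presumably make decisions more often than that. Under expected utility, the Euler equation passes from one period to $k$ periods by iterated expectations. Quantiles at a fixed level have no such law (de Castro, Costa, Galvao and Zubelli, 2023). But once $\tau$ is estimated, the moment conditions say only that the sign of the Euler residual is unpredictable. The level is free to change with the horizon, and with independent, identically distributed residuals it absorbs the aggregation completely. We ask when else this happens. To our knowledge, the question has not been studied.

The paper makes three contributions. First, we compute the limit of the $k$-period pricing error in discrete time. It vanishes exactly when a one-period Euler equation of the Epstein and Zin (1991) form holds at a particular exponent. So a quantile model that fits at infinitely many horizons is also an Epstein–Zin model, even if the other preference parameters are adjusted along a convergent sequence. The tail expansions behind this step are of the type proved by Miller (1961) and Kontoyiannis and Meyn (2003), and the limit involves the eigenfunction of Hansen and Scheinkman (2009). In related work, Stutzer (2003) derives power utility from long-run shortfall probabilities, and Kupper and Schachermayer (2009) derive exponential certainty equivalents from time consistency. Those results concern decision criteria, whereas ours restricts a single observed process.

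Second, and this is the main result, we prove a rigidity theorem for diffusions. Christoffersen and Diebold (2006) show that time-varying volatility makes the sign of a return predictable when its mean is a nonzero constant. Their argument does not apply when the mean moves with volatility, which is what a quantile Euler equation requires. We allow any number of factors, with state-dependent drift and leverage. If the average drift is nonzero, no choice of these can hide stochastic volatility from the sign at an unbounded set of horizons. The question resembles the stationary isothermic surface problem of Magnanini, Prajapat and Sakaguchi (2006), except that here the surface is given and the operator is unknown. The proof extracts an exact identity between two eigenfunctions from all orders of the long-horizon expansion. We analyze that identity with the logarithmic transformation, as in Evans and Ishii (1985), and a Sard-type lemma of Sorrentino (2008).

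Third, we mark the limits of these results. In discrete time, any finite set of horizons containing the decision period can be the exact set at which the equation fits. For diffusions, rigidity fails if volatility is nonstationary or if the residual has no noise of its own.

Section 2 presents the model and Section 3 the moment conditions. Section 4 states the results. Section 5 relates them to the estimate above, Section 6 gives the examples, and Section 7 concludes. Proofs are in the Appendix.

*Notation.* $\mathrm P_y$ and $\mathrm E_y$ condition on the initial state $Y_0=y$, while $\mathrm P$ and $\mathrm E$ refer to the stationary process. For a function $f$ of the state, $\bar f=\mathrm E f(Y_0)$. We write $\mathrm Q_\tau$ for the $\tau$-quantile and $\Phi$ for the standard normal distribution function. The constant $C$ may change from line to line.

## 2 The Economic Model

### 2.1 The Recursive Problem

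An agent with wealth $x$ observes a Markov state $Y_t\in\mathcal Y$ and chooses consumption $c$ and portfolio weights $\omega$. The value function solves
$$
J(x,y)=\max_{c,\omega}\Big\{\frac{c^{1-\gamma}}{1-\gamma}+\delta\,\mathrm Q_\tau\Big[J\Big((x-c)\sum_j\omega_jR_{j,1},\,Y_1\Big)\,\Big|\,Y_0=y\Big]\Big\}. \tag{1}
$$
Here $R_{j,t}$ is the gross return on asset $j$, $\delta$ is the discount factor, and $1/\gamma$ is the elasticity of intertemporal substitution. Put $\beta=(\delta,\gamma)$.

### 2.2 Euler Equation

Liu et al. (2026) base estimation on the equations
$$
\mathrm Q_\tau\big[\delta(c_{t+1}/c_t)^{-\gamma}R_{j,t+1}\mid Y_t\big]=1. \tag{2}
$$
We treat (2) as a hypothesis about the data and do not use the conditions under which it is derived. Until Corollary 6 we fix one asset and drop $j$. The Euler residual is
$$
\Lambda_t(\beta)=\ln\delta-\gamma\ln(c_t/c_{t-1})+\ln R_t .
$$

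Any process $\Lambda_t$ with zero conditional $\tau$-quantile is the residual of an optimizing agent. Take $\gamma,\delta\in(0,1)$ and a single asset with $R_t=\exp\{\Lambda_t/(1-\gamma)\}$. Its conditional $\tau$-quantile is one. So (1) has the same solution as the riskless problem with unit return, namely $c=(1-\delta^{1/\gamma})x$. Then $c_t/c_{t-1}=\delta^{1/\gamma}R_t$, and the residual is $\Lambda_t$.

## 3 Moment conditions at longer horizons

An econometrician who sees the economy every $k$ periods forms
$$
S_k(\beta)=\sum_{t=1}^k\Lambda_t(\beta)=k\ln\delta-\gamma\ln(c_k/c_0)+\ln(R_1\cdots R_k). \tag{3}
$$
The moment conditions become $\mathrm E[Z(\mathbf 1\{S_k(\beta)\le0\}-\tau_k)]=0$, with $\tau_k$ a free parameter. They hold for all bounded instruments $Z=Z(Y_0)$ exactly when
$$
\mathrm P_y\big(S_k(\beta)\le0\big)=\tau_k\quad\text{for almost every }y. \tag{4}
$$
We call $k$ *admissible* at $\beta$ if (4) holds for some $\tau_k$, and write $\mathcal H(\beta)$ for the set of admissible horizons. At any other horizon, some instrument violates the moment conditions at $\beta$, whatever level is chosen.

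## 4 Long-horizon properties

### 4.1 Assumptions

We consider two settings, one in discrete time and one in continuous time.

**Assumption 1.**

(i) $\mathcal Y\subset\mathbb R^d$ is compact and convex with nonempty interior, and $Y$ has a continuous, strictly positive transition density.

(ii) Consumption growth and the return are continuous positive functions of $(Y_{t-1},Y_t)$.

(iii) At $\beta$, the residual $\Lambda(y,\cdot)$ takes both signs for every $y$.

**Assumption 2.** $\mathcal Y$ is a compact connected smooth manifold without boundary, or a compact interval with reflection at its end points. At the given $\beta$, the state and the cumulative residual satisfy
$$
dY_t=A_0(Y_t)\,dt+\sum_{i=1}^NA_i(Y_t)\circ dB^i_t,\qquad dS_t=\mu(Y_t)\,dt+\sum_{i=0}^N\eta_i(Y_t)\,dB^i_t,\qquad S_0=0 .
$$
The $B^i$ are independent Brownian motions, all coefficients are $C^\infty$, the vector fields $A_1,\dots,A_N$ span every tangent space, and $\eta_0>0$.

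Assumption 1(iii) holds if (2) holds in every state and the residual has no atom at zero. In that setting we put $\mu(y)=\mathrm E_y\Lambda_1$ and write $K$ for the transition operator.

Under Assumption 2, horizons are positive real numbers. The volatility is $\sigma=(\sum_{i\ge0}\eta_i^2)^{1/2}$. Leverage is described by the vector field $V=\sum_{i\ge1}\eta_iA_i$, since $d\langle f(Y),S\rangle_t=Vf(Y_t)\,dt$. The condition $\eta_0>0$ gives the residual some noise that does not drive the state.

In both settings, let $T_zf(y)=\mathrm E_y[e^{zS_1}f(Y_1)]$. This is an entire family of compact operators on $C(\mathcal Y)$, strongly positive for real $z=\lambda$. By the Krein–Rutman theorem, the spectral radius $e^{\kappa(\lambda)}$ of $T_\lambda$ is a simple, strictly dominant eigenvalue, and the only one with a positive eigenfunction. Analytic perturbation theory (Kato, 1976, Ch. VII) then gives an $\epsilon>0$ such that
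$$
\mathrm E_y[e^{zS_k}]=e^{k\kappa(z)}r_z(y)+O\big(e^{k(\kappa(\lambda)-\epsilon)}\big), \tag{5}
$$
uniformly in $y$ and in complex $z$ near $\lambda$. Both $\kappa$ and the eigenfunction $r$ are analytic in $z$. Moreover $r_\lambda>0$, $r_0=1$, $\kappa(0)=0$ and $\kappa'(0)=\bar\mu$.

The proofs show that $\kappa''>0$ and that $\kappa$ has a unique minimizer $\lambda^*$. Put $\kappa^*=\kappa(\lambda^*)$. If $\bar\mu=0$, then $\lambda^*=0$. Otherwise $\lambda^*\bar\mu<0$ and $\kappa^*<0$.

### 4.2 Reduction to an Epstein–Zin equation

We start from a local limit theorem. Its proof is the standard spectral argument (see Hennion and Hervé, 2001). We include it because we need uniformity in $\beta$ and have not assumed a nonlattice condition.

**Lemma 1.** *Let Assumption 1 hold and put $\alpha_k=e^{k\kappa^*}(2\pi k\kappa''(\lambda^*))^{-1/2}$. Let $g(x)=e^{sx}\mathbf 1\{x\in I\}$ be integrable, where $s$ is real and $I$ is an interval. Then*
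$$
\alpha_k^{-1}\,\mathrm E_y\big[e^{\lambda^*S_k}g(S_k)\big]-r_{\lambda^*}(y)\int g\;\longrightarrow\;0,
$$
*uniformly in $y$ and over parameter values in a neighborhood of $\beta$.*

Define
$$
w=\frac1{\lambda^*}\ln\frac{r_{\lambda^*}}{\bar r_{\lambda^*}}\quad\text{if }\bar\mu\ne0,\qquad\qquad w=\sum_{j\ge0}K^j\mu\quad\text{if }\bar\mu=0 .
$$

**Theorem 2.** *Let Assumption 1 hold, let $\beta_k\to\beta$, and put $\tau_k=\mathrm P(S_k(\beta_k)\le0)$.*

*(i) The pricing error $\mathrm Q_{\tau_k}[S_k(\beta_k)\mid Y_0=y]$ converges to $w(y)$, uniformly in $y$.*

*(ii) We have $w\equiv0$ if and only if, for all $y$,*
$$
\begin{cases}\mathrm E_y\Big[\big(\tilde\delta\,(c_1/c_0)^{-\gamma}R_1\big)^{\lambda^*}\Big]=1,\quad\text{with }\tilde\delta=\delta e^{-\kappa^*/\lambda^*},&\text{if }\bar\mu\ne0,\\[4pt] \mathrm E_y\Big[\ln\big(\delta\,(c_1/c_0)^{-\gamma}R_1\big)\Big]=0,&\text{if }\bar\mu=0.\end{cases} \tag{6}
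$$

*(iii) If $k\in\mathcal H(\beta_k)$ for infinitely many $k$, then (6) holds.*

For $\gamma\neq1$, equation (6) is the Epstein–Zin Euler equation with $R$ in the role of the return on wealth. The elasticity of substitution is still $1/\gamma$, and relative risk aversion is $1-\lambda^*(1-\gamma)$. The second line is the case of unit risk aversion.

The quantile equation and (6) are incompatible in the usual model of conditional heteroskedasticity.

**Corollary 3.** *Let Assumption 1 hold and let $\Lambda_1(\beta)=\sigma(Y_0)\varepsilon_1$, where $\sigma$ is continuous, positive and not constant. Suppose the conditional law of $\varepsilon_1$ is the same in every state and has nonzero mean. Then, for any $\beta_k\to\beta$, only finitely many $k$ belong to $\mathcal H(\beta_k)$.*

The innovation $\varepsilon_1$ may influence future volatility in any way.

### 4.3 Rigidity

For diffusions, (6) only makes the drift affine in the variance. It leaves volatility dynamics and leverage unrestricted, so more is needed. The next lemma uses every term of the long-horizon expansion. Write $v=\sigma^2/2$, and $r_z=\sum_j\rho_jz^j$ near zero.

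**Lemma 4.** *Let Assumption 2 hold and let $\mathcal H(\beta)$ be unbounded.*

*(a) If $\bar\mu\ne0$, then $\mu=a-\lambda^*v$, where $a=\kappa^*/\lambda^*\ne0$.*

*(b) If $\bar\mu=0$, then $\mu\equiv0$ and $V\rho_2\equiv0$.*

*(c) If $\lambda_-<0<\lambda_+$ and $\kappa(\lambda_-)=\kappa(\lambda_+)$, then*
$$
\frac{r_{\lambda_+}(y)}{\lambda_+\kappa'(\lambda_+)}-\frac{r_{\lambda_-}(y)}{\lambda_-\kappa'(\lambda_-)}\quad\text{does not depend on }y. \tag{7}
$$

Letting $\lambda_+\to\infty$ in (7) leads to the main result.

**Theorem 5.** *Let Assumption 2 hold.*

*(i) Suppose $\bar\mu\ne0$. Then $\mathcal H(\beta)$ is unbounded if and only if $\mu$ and $\sigma$ are constant. In that case every horizon is admissible, and*
$$
\tau_k=\Phi\big(\sqrt k\,\Phi^{-1}(\tau_1)\big). \tag{8}
$$

*(ii) Suppose $\bar\mu=0$. If $\mathcal H(\beta)$ is unbounded, then $\mu\equiv0$. When $\mathcal Y$ is one-dimensional, $\mathcal H(\beta)$ is unbounded if and only if $\mu\equiv0$ and either $\sigma$ is constant or $V\equiv0$. In that case every horizon is admissible, and $\tau_k=1/2$.*

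In particular, consider a one-factor economy with nonconstant $\sigma$ in which (2) holds at some $\tau\ne1/2$. The moment conditions at the true $\beta$ then fail at all but finitely many multiples of the decision period, however the level is re-estimated.

With several assets, the theorem has an implication for returns alone.

**Corollary 6.** *Suppose the residual of each asset satisfies Assumption 2 with the same state $Y$. Suppose (4) holds for all assets, with a common level, along a sequence $k\to\infty$ on which $\tau_k\not\to1/2$. Then every $\mu_j$ and $\sigma_j$ is constant, and $\mu_j/\sigma_j$ does not depend on $j$. In particular, the difference between the log returns of any two assets has constant conditional mean.*

## 5 Application

Consider the biennial estimate $\hat\tau=0.402$ of Liu et al. (2026). If households decide exactly every two years, our results raise no objection to it.

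Suppose instead that we want the moment conditions to hold for every number $k$ of decisions between interviews. Within Theorem 5(i), the residual must then be a Brownian motion with drift. Formula (8) gives the level that enters preferences.

| Decision period | $k$ | Implied $\tau$ |
|---|---|---|
| Two years | 1 | 0.402 |
| One year | 2 | 0.430 |
| One quarter | 8 | 0.465 |
| One month | 24 | 0.480 |

All four rows produce the same biennial moment conditions. These conditions determine only $\Phi^{-1}(\tau)$ divided by the square root of the decision period. So in the one case of Theorem 5(i) where aggregation is harmless for $\beta$, the risk attitude cannot be separated from the decision frequency.

## 6 Examples

### 6.1 Discrete time

Theorem 2(iii) needs infinitely many horizons, and its hypothesis does not force the residual to be independent of the state.

**Proposition 7.** *Fix $\tau\in(0,1)$. Let $\mathcal H_0$ be either a finite set of positive integers containing $1$, or the set of all positive integers. There is an economy satisfying Assumption 1 and (2), with a state-dependent residual law, for which $\mathcal H(\beta)=\mathcal H_0$. If $\mathcal H_0$ is finite, the economy can be chosen to violate (6).*

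### 6.2 Diffusions

The next two examples have stochastic volatility and positive drift, yet every horizon is admissible. Let $\theta>0$.

*Nonstationary volatility.* Let $Y_t=Y_0+B^1_t$ on the real line and $dS_t=e^{Y_t}(\theta\,dt+dB_t^0)$. Volatility is lognormal, as in Hagan et al. (2002). The law of $e^{-Y_0}S_k$ does not depend on $Y_0$, so neither does the law of the sign of $S_k$. Of Assumption 2, only compactness fails.

*No separate noise.* Let $Y_t=Y_0+\theta t+B^1_t$ modulo $2\pi$. Put $S_t=\phi(Y_0+\theta t+B_t^1)-\phi(Y_0)$, where $\phi(x)=x+\frac12\sin x$. Then $\bar\mu=\theta$ and $\sigma(y)=1+\frac12\cos y$. Since $\phi$ is increasing, $\mathrm P_y(S_k\le0)=\Phi(-\theta\sqrt k)$ for all $y$. Only the condition $\eta_0>0$ fails.

## 7 Conclusion

Estimating $\tau$ does not in general protect the quantile Euler equation against time aggregation. Fitting at infinitely many horizons requires an Epstein–Zin equation. For diffusions with nonzero mean residual, it requires constant drift and volatility.

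Three questions remain open. With several factors and $\bar\mu=0$, we have only necessary conditions. Theorem 5 holds $\beta$ fixed across horizons, unlike Theorem 2. Stationary models with unbounded volatility are not covered.

## Appendix A. Proofs

### Proof of Lemma 1

Assumption 1(iii) persists on a compact neighborhood $\mathcal B$ of $\beta$. It rules out any representation
$$
\Lambda(y,y')=c+h(y)-h(y') \tag{A.1}
$$
with $h$ continuous. Indeed, taking $y$ to maximize $h$ forces $c<0$, while taking $y$ to minimize $h$ forces $c>0$.

For real $\lambda$, let $\tilde{\mathrm E}$ refer to the tilted kernel $e^{\lambda\Lambda(y,y')-\kappa(\lambda)}r_\lambda(y')r_\lambda(y)^{-1}K(y,dy')$. The asymptotic variance of $S_k$ under this kernel is
$$
\kappa''(\lambda)=\tilde{\mathrm E}\big[(\Lambda_1-\kappa'(\lambda)+h(Y_1)-h(Y_0))^2\big],
$$
where $h$ is a continuous solution of the Poisson equation. This is positive because (A.1) fails.

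By compactness, there is an $\epsilon>0$ with $\mathrm P_y(\pm\Lambda_1>\epsilon)\ge\epsilon$ for all $y$. Hence $e^{\kappa(\lambda)}\ge\epsilon e^{\epsilon|\lambda|}$. So $\lambda^*$ exists, is unique, and is continuous on $\mathcal B$.

Next, for $\xi\ne0$ the spectral radius of $T_{\lambda^*+i\xi}$ is less than $e^{\kappa^*}$. Otherwise compactness gives a continuous $f\not\equiv0$ and a real $\omega$ with
$$
\tilde{\mathrm E}_y[e^{i\xi\Lambda_1}f(Y_1)]=e^{i\omega}f(y),
$$
where the tilt is $\lambda^*$. Evaluating at a maximizer of $|f|$ shows that $|f|$ is constant, say $|f|=1$. Equality in the triangle inequality then gives $e^{i\xi\Lambda(y,y')}f(y')=e^{i\omega}f(y)$ for all $y,y'$. Since $\mathcal Y$ is convex, $f=e^{i\xi h}$ with $h$ continuous. The continuous function $\Lambda(y,y')+h(y')-h(y)$ takes values in a discrete set, so it is constant. This is (A.1), a contradiction.

Now let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Then
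$$
\mathrm E_y\big[e^{\lambda^*S_k}g(S_k)\big]=\frac1{2\pi}\int\hat g(\xi)\,T^k_{\lambda^*+i\xi}1(y)\,d\xi .
$$
Away from $\xi=0$, the integrand is exponentially smaller than $e^{k\kappa^*}$. Near zero, use (5) and $\kappa(\lambda^*+i\xi)=\kappa^*-\kappa''(\lambda^*)\xi^2/2+O(|\xi|^3)$. Laplace's method gives the value $\alpha_k(r_{\lambda^*}(y)\int g+o(1))$.

These estimates are uniform on $\mathcal B$. The operator $T_z$ is jointly norm continuous in $z$ and the parameter, so its isolated eigenvalue and eigenprojection are continuous and its spectral radius is upper semicontinuous.

Finally, each $g$ in the statement is integrable and of bounded variation. It therefore lies between two functions of the kind just treated whose integrals are arbitrarily close (the Beurling–Selberg approximation; see Vaaler, 1985). ∎

### Proof of Theorem 2

Evaluate $S_k$ and $\alpha_k$ at $\beta_k$. Let $\chi(x)=(1-e^{-\lambda^*x})/\lambda^*$, with $\chi(x)=x$ if $\lambda^*=0$. We claim that for each fixed $x$, uniformly in $y$,
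$$
\frac{\mathrm P_y(S_k\le x)-\tau_k}{\alpha_k\,\bar r_{\lambda^*}}\longrightarrow\chi\big(x-w(y)\big). \tag{A.2}
$$

*Case $\lambda^*\ne0$.* Suppose $\lambda^*<0$, and let $\lambda_k\to\lambda^*$ be the minimizer at $\beta_k$. For small $\epsilon>0$ and large $k$, the function $s\mapsto e^{-\lambda_k(s-x)}\mathbf 1\{s\le x\}$ lies between the same functions with $\lambda^*\pm\epsilon$ in place of $\lambda_k$. Apply Lemma 1 to these and let $\epsilon\to0$. This gives
$$
\alpha_k^{-1}\mathrm P_y(S_k\le x)\to r_{\lambda^*}(y)e^{-\lambda^*x}/|\lambda^*| .
$$
Averaging at $x=0$ gives $\tau_k/\alpha_k\to\bar r_{\lambda^*}/|\lambda^*|$, and (A.2) follows. If $\lambda^*>0$, argue in the same way with $\mathrm P_y(S_k>x)$.

*Case $\lambda^*=0$.* By Lemma 1, as $n\to\infty$ and the parameter tends to $\beta$,
$$
\mathrm P_y(S_n\in I)=\alpha_n(|I|+o(1)). \tag{A.3}
$$
This is uniform in $y$ and, by monotonicity, in intervals $I$ inside a fixed bounded set.

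Put $f_n(y)=\mathrm P_y(S_n\le0)$ and $g_n=f_{n+1}-Kf_n$. Conditioning on the first step and using (A.3) gives $g_n=-\alpha_n(\mu+o(1))$. With $\alpha_0=1$, Lemma 1 also gives $|g_n|\le C\alpha_n$ for all $n\ge0$ and all parameters in $\mathcal B$. Since $f_0=1$, at the parameter $\beta_k$ we have
$$
f_k-\tau_k=\sum_{j=0}^{k-1}\big(K^jg_{k-1-j}-\bar g_{k-1-j}\big).
$$
Doeblin's condition gives $\|K^jg-\bar g\|_\infty\le C\vartheta^j\|g\|_\infty$ for some $\vartheta<1$. The ratio $\alpha_{k-1-j}/\alpha_k$ tends to one for fixed $j$. It is at most $C\sqrt{j+2}\,e^{(j+1)|\kappa^*(\beta_k)|}$, and $\kappa^*(\beta_k)\to0$. Dominated convergence yields $(f_k-\tau_k)/\alpha_k\to-w$. Together with (A.3), this proves (A.2).

*Conclusion.* The function $\chi$ is strictly increasing and vanishes at zero. Applying (A.2) on a fine finite grid of values of $x$ proves (i).

If $k\in\mathcal H(\beta_k)$ infinitely often, then (A.2) at $x=0$ gives $w=0$ almost everywhere. By continuity $w\equiv0$, so (iii) follows from (ii).

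For (ii), suppose first that $\lambda^*\ne0$. Then $w\equiv0$ means that $r_{\lambda^*}$ is constant. This is equivalent to $T_{\lambda^*}1=e^{\kappa^*}$, which is (6). If $\lambda^*=0$, the identity $w-Kw=\mu$ and the definition of $w$ show that $w\equiv0$ exactly when $\mu\equiv0$. ∎

### Proof of Corollary 3

Here $\bar\mu\ne0$, so $\lambda^*\ne0$. Equation (6) would make $s\mapsto\mathrm E\,e^{\lambda^*s\varepsilon_1}$ constant on the nondegenerate interval $\sigma(\mathcal Y)$. But this function is strictly convex. Theorem 2(iii) gives the result. ∎

### Proof of Lemma 4

Let $A=A_0+\frac12\sum_{i\ge1}A_i^2$ be the generator of $Y$. The semigroup $f\mapsto\mathrm E_y[e^{zS_k}f(Y_k)]$ has generator
$$
L_z=A+zV+z\mu+z^2v,
$$
with Neumann boundary conditions on an interval. Thus $L_zr_z=\kappa(z)r_z$. By elliptic regularity, $r_z$ is smooth, and it is analytic in $z$ with values in $C^2$.

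Put $\epsilon_0=\min\eta_0^2$. Given $B^1,\dots,B^N$, the variable $S_k$ is normal with variance at least $\epsilon_0k$. Hence
$$
\big|\mathrm E_ye^{(\lambda+i\xi)S_k}\big|\le e^{-\epsilon_0k\xi^2/2}\,\mathrm E_ye^{\lambda S_k}. \tag{A.4}
$$
For the same reason, the law of $S_k$ has a $\mathrm N(0,\epsilon_0k)$ convolution factor, so $\kappa''\ge\epsilon_0$. The maximum principle gives $\kappa(\lambda)\le\max(\lambda\mu+\lambda^2v)$. Therefore $\kappa$ has a unique minimizer, and $\kappa(\lambda)\asymp\lambda^2$ as $|\lambda|\to\infty$.

Fix $y,y'$ and put $\Delta_k(x)=\mathrm P_y(S_k\le x)-\mathrm P_{y'}(S_k\le x)$. Integration by parts gives
$$
\int e^{zx}\Delta_k(x)\,dx=-\frac{\mathrm E_ye^{zS_k}-\mathrm E_{y'}e^{zS_k}}{z},
$$
which is entire in $z$. By (A.4) we may invert along $z=\lambda^*+i\xi$:
$$
\Delta_k(0)=-\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm E_ye^{zS_k}-\mathrm E_{y'}e^{zS_k}}{z}\,d\xi .
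$$
This is continuous in $(y,y')$. So it vanishes for all pairs when $k$ is admissible.

By (A.4), the range $|\xi|>\epsilon$ contributes an amount exponentially smaller than $e^{k\kappa^*}$. On $|\xi|\le\epsilon$, with $\epsilon$ small, the same is true of the remainder in (5). When $\lambda^*=0$, that remainder is analytic and vanishes at $z=0$, so by the Schwarz lemma division by $z$ preserves its bound. What remains is the integral of $e^{k\kappa(z)}D(z)$, where
$$
D(z)=\frac{r_z(y)-r_z(y')}z .
$$
Since $r_0=1$, the function $D$ is analytic near the whole real line.

The map $t=\operatorname{sgn}(\lambda-\lambda^*)\sqrt{\kappa(\lambda)-\kappa^*}$ is a real-analytic diffeomorphism of $\mathbb R$. Let $z(t)$ be its inverse, and put
$$
\Psi(t)=D(z(t))\,z'(t)=2t\,\frac{D(z(t))}{\kappa'(z(t))},
$$
with Taylor coefficients $\Psi_j$ at zero. Change variables to $t$. The contour is tangent to the imaginary axis and its end points satisfy $\operatorname{Re}t^2<0$. We may therefore move it onto that axis with exponentially small error. Laplace's method then gives the complete asymptotic expansion
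$$
-2\pi e^{-k\kappa^*}\Delta_k(0)\sim\sum_{j\ge0}(-1)^j\,\Gamma(j+\tfrac12)\,\Psi_{2j}\,k^{-j-1/2}.
$$
The left side vanishes along a sequence $k\to\infty$, so every $\Psi_{2j}$ is zero. Hence $\Psi$ is odd near zero and, by analyticity, on all of $\mathbb R$. It follows that
$$
D(\lambda^*)=0,\qquad\text{and}\qquad D(z(t))/\kappa'(z(t))\ \text{ is even in }t. \tag{A.5}
$$
Since $y,y'$ are arbitrary, the second statement gives (c).

If $\lambda^*\ne0$, the first statement says that $r_{\lambda^*}$ is constant. The eigenvalue equation becomes $\lambda^*\mu+\lambda^{*2}v=\kappa^*$, which is (a).

If $\lambda^*=0$, the first statement says that $\rho_1$ is constant. Write $\kappa(z)=\kappa_2z^2+\kappa_3z^3+\cdots$ and compare powers of $z$ in $L_zr_z=\kappa(z)r_z$. The first three orders give
$$
\mu=0,\qquad A\rho_2+v=\kappa_2,\qquad A\rho_3+V\rho_2-\rho_1A\rho_2=\kappa_3 . \tag{A.6}
$$
By (A.5), the derivative of $D/\kappa'$ vanishes at zero. This says that $\rho_3-(3\kappa_3/2\kappa_2)\rho_2$ is constant. So $\theta A\rho_2+V\rho_2=\kappa_3$ for some number $\theta$.

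If $\theta\ne0$, the strong maximum principle, with Hopf's lemma on an interval, makes $\rho_2$ constant. If $\theta=0$, evaluation at a maximizer of $\rho_2$ gives $\kappa_3=0$. In both cases $V\rho_2=0$, which proves (b). ∎

### A Sard-type lemma

The following is a version of the Main Lemma in Sorrentino (2008), where $u$ is assumed to be $C^1$. We need Lipschitz $u$, and the argument is short for $C^\infty$ data.

**Lemma 8.** *On a smooth Riemannian manifold, let $f\ge0$ be $C^\infty$. Let $u$ be locally Lipschitz with $|\nabla u|\le C\sqrt f$ almost everywhere. Then $u(\{f=0\})$ has Lebesgue measure zero.*

*Proof.* By mollification, the change in $u$ along any smooth curve is at most the integral of $C\sqrt f$ along it. This property passes to submanifolds, and we use it to argue by induction on the dimension $d$. For $d=0$ the manifold is countable.

Work in a closed coordinate cube. If all derivatives of $f$ vanish at a zero $x$, Taylor's theorem gives $|u(x')-u(x)|\le C|x'-x|^{d+1}$, uniformly over such $x$. Covering by $O(\epsilon^{-d})$ cubes of side $\epsilon$ shows that these points have a null image.

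At any other zero, some partial derivative $g$ of $f$ satisfies $g=0$ and $\nabla g\ne0$. These zeros lie on countably many smooth hypersurfaces, to which the induction hypothesis applies. ∎

### Proof of Theorem 5

*Sufficiency.* If $\mu$ and $\sigma$ are constant, Lévy's characterization gives $S_k\sim\mathrm N(\mu k,\sigma^2k)$ from every state. This yields (8). If $\mu\equiv0$ and $V\equiv0$, then $L_z=L_{-z}$. So $S_k$ has a symmetric continuous law from every state.

*Necessity.* Let $\mathcal H(\beta)$ be unbounded and suppose that $v$ is not constant. By Lemma 4(a) and (b), it suffices to reach a contradiction when $\bar\mu\ne0$, and to show $V\equiv0$ when $\bar\mu=0$ and $\dim\mathcal Y=1$.

*Step 1: two equations for one function.* Take $s_n\to\infty$ and $\lambda_n^-<0<\lambda_n$ with $\kappa(\lambda_n^-)=\kappa(\lambda_n)=s_n$. Then $|\lambda_n^-|\asymp\lambda_n\asymp\sqrt{s_n}$.

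Let $p_n$ and $p_n^-$ be the two ratios in (7), so that $p_n-p_n^-=m_n$ is constant. Both are positive, because convexity gives $\lambda\kappa'(\lambda)\ge\kappa(\lambda)$. Replacing $S$ by $-S$ exchanges them and preserves the admissible horizons. We may therefore assume $m_n\ge0$ along a subsequence. Rescale $p_n$, $p_n^-$ and $m_n$ by a common factor so that $\max p_n=1$. Then $0\le m_n<\min p_n$.

Put $u_n=\lambda_n^{-1}\ln p_n$. Dividing $L_{\lambda_n}p_n=s_np_n$ by $\lambda_n^2p_n$ gives
$$
\lambda_n^{-1}(Au_n+\mu)+\tfrac12\sum_{i\ge1}(A_iu_n)^2+Vu_n+v=s_n/\lambda_n^2 . \tag{A.7}
$$
We also have $L_{\lambda_n^-}(p_n-m_n)=s_n(p_n-m_n)$. Subtracting the two eigenvalue equations cancels $A$. With $b_n=\lambda_n+\lambda_n^-$, the result is
$$
\lambda_nVu_n+\mu+b_nv=\frac{m_n}{p_n}\cdot\frac{s_n-\lambda_n^-\mu-(\lambda_n^-)^2v}{\lambda_n-\lambda_n^-}=O\big(\lambda_ne^{-\lambda_n(u_n-\min u_n)}\big). \tag{A.8}
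$$

*Step 2: passage to the limit.* The gradients of $u_n$ are uniformly bounded. On a manifold, dilate local coordinates by $\lambda_n$. The equation $\lambda_n^{-2}(L_{\lambda_n}-s_n)p_n=0$ becomes uniformly elliptic, with coefficients uniformly bounded in $C^1$. Harnack's inequality and interior Schauder estimates give $|\nabla p_n|\le C\lambda_np_n$. On an interval, $u_n'$ vanishes at the end points. At an interior extremum of $u_n'$ we have $u_n''=0$, and the quadratic term in (A.7) bounds $|u_n'|$ there.

Along a subsequence, $s_n/\lambda_n^2\to H$ and $u_n\to u$ uniformly, where $u$ is Lipschitz and $\max u=0$. We claim that
$$
v\ge H\text{ at interior local maxima of }u,\qquad v\le H\text{ at interior local minima of }u. \tag{A.9}
$$
Let $y$ be a local maximum, and let $\phi$ be the squared coordinate distance to $y$. Then $u_n-\phi$ has local maxima $y_n\to y$. At these points $\nabla u_n=\nabla\phi\to0$ and $Au_n\le A\phi$. So (A.7) gives $H\le v(y)$. Minima are treated symmetrically.

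In particular, $v=H$ on any open set where $u$ is constant. Since $v$ is not constant, neither is $u$.

Let $\Omega=\{u>\min u\}$. The right side of (A.8) tends to zero uniformly on compact subsets of $\Omega$. Evaluating (A.8) at a maximizer of $u_n$, where $Vu_n=0$, shows that $b_n$ is bounded. Along a further subsequence $b_n\to b$, and
$$
\lambda_nVu_n+\mu+bv\to0\quad\text{locally uniformly on }\Omega. \tag{A.10}
$$
Thus $Vu_n\to0$ locally uniformly on $\Omega$. Since $\nabla u=0$ almost everywhere outside $\Omega$, we have $Vu=0$ almost everywhere.

Now integrate (A.7) against a nonnegative smooth test function supported in the interior. The first term tends to zero after integration by parts. The quadratic term is weakly lower semicontinuous. Hence
$$
\tfrac12\sum_{i\ge1}(A_iu)^2\le H-v\quad\text{almost everywhere}. \tag{A.11}
$$
In particular, $v\le H$ everywhere.

*Step 3: one dimension.* On any open interval where $V\ne0$, the function $u$ is constant, so $v=H$ there. Hence $V=0$ on the nonempty open set $O=\{v<H\}$. Also $\Omega\cap O$ is dense in $O$, since otherwise $u$ would be constant on an open subset of $O$. By (A.10) and continuity, $\mu+bv=0$ on $O$.

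If $\bar\mu\ne0$, Lemma 4(a) turns this into $a+(b-\lambda^*)v=0$ on $O$, with $a\ne0$. So $v$ takes one value on $O$ and the value $H$ elsewhere. This is impossible for a continuous nonconstant function on a connected space.

If $\bar\mu=0$, suppose $V\ne0$ on some open interval. By Lemma 4(b), $\rho_2$ is constant there, so (A.6) gives $v=\kappa_2$ on that interval. Averaging the second equation in (A.6) gives $\kappa_2=\bar v<H$. This contradicts $v=H$ on the interval. Hence $V\equiv0$.

*Step 4: higher dimensions, with $\bar\mu\ne0$.* Let $\varphi_t$ be the flow of $V$. Since $Vu_n\to0$ locally uniformly on $\Omega$, the function $u$ is constant along orbit segments in $\Omega$. So the orbit of any $y\in\Omega$ stays in the compact level set $\{u=u(y)\}\subset\Omega$.

Average (A.10) along this orbit over $[0,T]$. The first term contributes $\lambda_n[u_n(\varphi_Ty)-u_n(y)]/T$. Let $T\to\infty$ and then $n\to\infty$. Using Lemma 4(a), we obtain
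$$
a+(b-\lambda^*)\,\frac1T\int_0^Tv(\varphi_ty)\,dt\longrightarrow0\qquad\text{as }T\to\infty.
$$
Since $a\ne0$, we have $b\ne\lambda^*$. The time average of $v$ therefore converges to the same number, $a/(\lambda^*-b)$, on every orbit in $\Omega$.

On the top level set $\{u=0\}$, (A.9) and (A.11) give $v=H$. So the common limit is $H$. Since $v\le H$ and level sets are compact, every level set of $u$ in $\Omega$ contains a point where $v=H$. Thus $u(\{v=H\})$ contains the interval $(\min u,0]$.

But (A.11) and ellipticity give $|\nabla u|\le C\sqrt{H-v}$ almost everywhere. By Lemma 8, $u(\{v=H\})$ is a null set. This contradiction completes the proof. ∎

### Proof of Corollary 6

Suppose $\bar\mu_j=0$ for some asset. By Theorem 5(ii), its cumulative residual is a continuous martingale. By ergodicity, its quadratic variation divided by $k$ converges to a positive constant. The martingale central limit theorem gives $\tau_k\to1/2$, contrary to the hypothesis.

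So Theorem 5(i) applies to every asset, and $\tau_k=\Phi(-\sqrt k\,\mu_j/\sigma_j)$ for all $j$. By (3), the difference between two cumulative residuals is the difference between the cumulative log returns. Its drift is constant. ∎

### Proof of Proposition 7

Let $b(x)=(1-|x|)_+$. Let $F$ be the distribution function with density $e^{\theta x}b(x)/M$, where $M$ normalizes and $\theta$ is chosen so that $F(0)=\tau$. For a smooth $h$ supported in $[-\frac12,\frac12]$, put
$$
F_\zeta(x)=F(x)+\zeta e^{\theta x}h(x),\qquad\zeta\in[-1,1].
$$
After multiplying $h$ by a small constant, each $F_\zeta$ is a distribution function that is strictly increasing on $[-1,1]$.

Let $Y_t=(\zeta_t,U_t)$ be independent and uniform on $[-1,1]\times[0,1]$, and set $\Lambda_t=F_{\zeta_{t-1}}^{-1}(U_t)$. Given $Y_0$, the residuals are independent. The first has law $F_{\zeta_0}$ and the others have law $F$. Since $b$ is even,
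$$
\mathrm P(S_k\le0\mid Y_0)=F^{*k}(0)+\zeta_0M^{1-k}\ell_k(h),
$$
where $\ell_1(h)=h(0)$ and $\ell_k(h)=\int h\,b^{*(k-1)}$ for $k\ge2$. So $k$ is admissible exactly when $\ell_k(h)=0$. A nonzero odd $h$ makes every horizon admissible.

In this model $\kappa$ is the cumulant generating function of $F$, so $\lambda^*=-\theta$. Integration by parts shows that (6) is equivalent to $\ell_0(h):=\int h=0$.

The functionals $\ell_0,\ell_1,\ell_2,\dots$ are linearly independent, because their kernels have different smoothness at zero. The kernel of $\ell_0$ is smooth, and that of $\ell_1$ is a point mass. The kernel $b^{*j}$ is $C^{2j-2}$, and its next derivative jumps at zero by $(-1)^j\binom{2j}{j}$.

Let $\mathcal H_0$ be finite. Consider the Fréchet space of smooth $h$ supported in $[-\frac12,\frac12]$ with $\ell_k(h)=0$ for all $k\in\mathcal H_0$. Each remaining functional, including $\ell_0$, vanishes only on a proper closed subspace. By Baire's theorem, some $h$ avoids all of these subspaces.

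In both cases $h(0)=0$, so the residual has zero conditional $\tau$-quantile. The construction in Section 2.2 turns it into an economy satisfying Assumption 1 and (2). ∎
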